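# Steered Furthest-Point Averages Converge Like $\sqrt d/t$, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*— The iteration of Bădoiu and Clarkson approximates the center of the smallest enclosing ball of a set in $\mathbb R^d$ by the average of $t$ furthest points. Martinetz and Madany Mamlouk conjectured a relative error of at most $\sqrt{2d}/t$, but for $d\ge3$ no bound of the form $a(d)/t$ holds. We recover the conjectured rate up to a factor $\mathcal O(\log^5 t)$, for every compact set, by changing only the location from which the furthest point is taken. Every answer still enters the average with equal weight. The rule is deterministic and assumes that a repeated query gets the same answer. The underlying result is an online Steinitz lemma for an unknown set and a known target. It keeps all partial sums within $\mathcal O(\sqrt d\log^4t)$ and extends to Hilbert spaces. A second, inefficient rule keeps them within $\mathcal O(d\log d)$ forever, in any norm. All three bounds are worst-case optimal up to their logarithmic factors.**

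## I. Introduction

Let $S\subset\mathbb R^d$ be a compact set whose smallest enclosing ball (SEB) has center $c$ and radius $R>0$. Let $F(y)$ be a point of $S$ furthest from $y$, with ties broken in a fixed way. A simple way to estimate $c$ is to average such points:

$$x_t=F(y_t),\qquad c_t=c_{t-1}+\frac1t(x_t-c_{t-1}).\tag{1}$$

Bădoiu and Clarkson [4] take $y_t=c_{t-1}$ and prove $\|c_t-c\|\le R/\sqrt t$. By their Lemma 2.1, every closed half-space containing $c$ contains a point of $S$ at distance $R$ from $c$. Thus $\|F(y)-y\|^2\ge R^2+\|y-c\|^2$, and so

$$\langle y-c,\,F(y)-c\rangle\le0\quad\text{for all }y.\tag{2}$$

For finite $S$, Martinetz and Madany Mamlouk [18] improved the bound to $aR/t$, where $a$ depends on $S$. They conjectured $a\le\sqrt{2d}$. Binder and Martinetz [8] then showed that $a$ is unbounded in every dimension $d\ge3$. We ask whether a better choice of $y_t$ gives the rate that was hoped for.

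The core of the question appears when the target is known. A *response map* on a real Hilbert space $H$ is any map $\chi:H\to H$ with

$$\|\chi(w)\|\le1,\qquad\langle w,\chi(w)\rangle\le0.\tag{3}$$

A *steering rule* does not know $\chi$. At step $t$ it chooses $w_t$ on the basis of the earlier answers and receives $x_t=\chi(w_t)$. Its goal is to keep $u_t=x_1+\dots+x_t$ short. No answer can be discarded.

The main example is $\chi(w)\in\arg\min_{x\in S}\langle w,x\rangle$, for a compact subset $S$ of the unit ball with $0\in\operatorname{conv}S$. The greedy rule $w_t=u_{t-1}$ is the iteration of [8], also known as herding [10]. It guarantees $\|u_t\|\le\sqrt t$. The time-independent bounds known for it and for related greedy rules depend on the conditioning of $S$ [10], [11], [16]. The interior-point condition of [10] fails for the usual infinite-dimensional kernels [3].

If a zero-sum list of $n$ vectors in the unit ball is given in advance, we have the Steinitz problem. Some ordering then has partial sums at most $d$, in any norm [14]. In the Euclidean norm one can achieve $\mathcal O(\sqrt d+\sqrt{\log n})$ [5], and by a recent preprint even $\mathcal O(\sqrt d)$ [19]. A steering rule must first discover its vectors, and each discovery enters the sum. The obvious approach finds a balanced mixture by a cutting-plane method and then repeats it. This gives a bound of order $d\log t$. We know of no better uniform bounds in this model than this one and $\sqrt t$.

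We prove the bound $\mathcal O(\sqrt d\log^4t)$ in Section II, with $d$ replaced by an effective dimension. Section III transfers it to iteration (1), where the target is unknown, at the cost of one more logarithm. Section IV gives a bound for known targets that does not depend on $t$. Throughout, $\log$ has base 2.

## II. A New Bound

For a list $v_1,\dots,v_n$ in the unit ball, let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of its Gram matrix. Its *effective dimension* is

$$D=\sum_m\min(1,\mu_m).$$

The nonzero $\mu_m$ are also the nonzero eigenvalues of $\sum_sv_sv_s^T$, so $D$ is monotone in this operator. Let $d_t$ be the least positive integer that bounds $D$ for all lists of at most $t$ values of $\chi$, with repetitions allowed. Then $d_t\le\min(t,\dim H)$.

**Theorem 1:** There is a deterministic steering rule such that, for every response map on $H$ and all $t\ge1$,

$$\|u_t\|\le1400\sqrt{d_t}\,\log^4(2t).$$

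The rule does not need to know $d_t$.

The rule makes two kinds of steps. A *probe* asks a newly computed direction, and we write $p_k$ for the answer to the $k$-th probe. A *replay* asks the direction of an earlier probe and gets the same answer again.

After a rounding lemma, we show how to choose the probes so that every dyadic block of answers nearly cancels under nearly equal weights. Replays then produce these weights. Since a replay can only increase a weight, it is essential that the weights of a block can be made to dominate those of its two halves.

**i) Rounding.** The following is a spectral version of the floating-variable argument [6].

**Lemma 1:** Let $v_1,\dots,v_n$ lie in the unit ball and have effective dimension $D$. For any reals $b_s$ there are integers $n_s\in\{\lfloor b_s\rfloor,\lceil b_s\rceil\}$ with $\|\sum_s(n_s-b_s)v_s\|\le\frac12\sqrt D$.

*Proof.* Put $\nu_m=\min(1,\mu_m)$. We move a vector $b'$ from $b$ to an integer point, keeping each $b'_s$ in $[\lfloor b_s\rfloor,\lceil b_s\rceil]$. Let $e=\sum_s(b'_s-b_s)v_s$. Let $V=\sum_sf_s(1-f_s)$, where $f_s$ is the fractional part of $b'_s$. If $m\ge1$ coordinates are fractional, then $V\le m/4$, and we set

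$$\Psi_m=\|e\|^2+\nu_mV+\frac14\sum_{j\le m}(\nu_j-\nu_m).$$

Initially $\Psi_m\le D/4$.

Consider the Gram matrix of the $m$ fractional coordinates. Its least eigenvalue is at most $\mu_m$ by interlacing, and at most 1 because its diagonal entries are. Along a corresponding eigenvector, $\Psi_m$ is therefore a concave quadratic. In one of the two directions we can move until another coordinate becomes an integer, without increasing $\Psi_m$.

If $m\ge2$, then at the new point

$$\Psi_{m-1}-\Psi_m=(\nu_{m-1}-\nu_m)\Big(V-\frac{m-1}4\Big)\le0.$$

We apply this repeatedly if several coordinates became integers at once, and continue. Since $\|e\|^2\le\Psi_m$ always holds, the final error satisfies $\|e\|^2\le D/4$. ∎

**ii) Choosing the probes.** Condition (3) lets us force the answers to satisfy inequalities that martingale differences satisfy with high probability. This is the principle behind Blackwell's strategy [9] and defensive forecasting [21]. We apply it to the function $\phi(a)=\cosh\|a\|$ used by Pinelis [20].

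We keep countably many *accounts* $\alpha$, with weights $\pi_\alpha>0$ and $\sum_\alpha\pi_\alpha\le1$. Each account holds a vector $a_\alpha$ in some Hilbert space and a number $q_\alpha$, both initially zero. Before each probe we fix linear maps $T_\alpha$ of norm at most $1/4$. They may depend on the past, and all but finitely many are zero. We probe in the direction

$$w=\sum_\alpha\pi_\alpha e^{-q_\alpha}\,T_\alpha^*\nabla\phi(a_\alpha).\tag{4}$$

On receiving $p$, we add $T_\alpha p$ to $a_\alpha$ and $\|T_\alpha p\|^2$ to $q_\alpha$.

**Lemma 2:** At all times, $\|a_\alpha\|\le q_\alpha+\ln(2/\pi_\alpha)$ for every $\alpha$.

*Proof.* Let $\|b\|\le1/4$ and $M=\phi(a)+\langle\nabla\phi(a),b\rangle$. The gradient and the Hessian of $\phi$ have norm at most $\phi$. Hence $M\ge\frac34\phi(a)$, and Taylor's formula gives

$$\phi(a+b)\le M+\tfrac12e^{1/4}\phi(a)\|b\|^2\le Me^{\|b\|^2}.$$

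A probe therefore changes $\sum_\alpha\pi_\alpha e^{-q_\alpha}\phi(a_\alpha)$ by at most $\langle w,p\rangle\le0$. This sum starts at most at 1, so each of its terms stays at most 1. Now use $\phi(a)\ge\frac12e^{\|a\|}$. ∎

**iii) Balancing a block.** Epoch $i\ge0$ consists of the probe indices $2^i\le k<2^{i+1}$. For $0\le\ell\le i$, we divide it into consecutive *blocks of level $\ell$*, each of size $2^\ell$.

Fix a block $I$ of level $\ell\ge1$ in epoch $i$. For $k\in I$ put

$$\lambda=900i^3,\qquad G_k=\lambda\,\mathrm{Id}+\sum_{s\in I,\,s<k}p_sp_s^T,\qquad h_k=G_k^{-1}p_k.$$

Then $p_k=\lambda h_k+\sum_{s\in I,\,s<k}\langle p_s,h_k\rangle p_s$. Summing over $k\in I$ gives

$$\sum_{s\in I}(1-\theta_s)p_s=z,\qquad\text{where}\quad\theta_s=\sum_{k\in I,\,k>s}\langle p_s,h_k\rangle,\quad z=\lambda\sum_{k\in I}h_k.\tag{5}$$

The squares of the summands are controlled by the telescoping argument familiar from online ridge regression [2]. By the Sherman–Morrison formula,

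$$h_kh_k^T=(1+\langle p_k,h_k\rangle)(G_k^{-1}-G_{k+1}^{-1})\preceq2(G_k^{-1}-G_{k+1}^{-1}).$$

Let $\mu_m$ and $D_I$ be the eigenvalues and the effective dimension of $(p_s)_{s\in I}$. Summing over $k$, and then evaluating at $p_s$ or taking the trace, we obtain

$$\sum_{k\in I,\,k>s}\langle p_s,h_k\rangle^2\le\frac2\lambda,\qquad\sum_{k\in I}\|\lambda h_k\|^2\le2\lambda\sum_m\frac{\mu_m}{\lambda+\mu_m}\le2\lambda D_I.\tag{6}$$

We give the block $2|I|$ accounts.

- For each $s\in I$ there is a scalar account. At the probes $k\in I$ with $k>s$, it uses $Tp=30i^2\langle p_s,G_k^{-1}p\rangle$.
- For each $j=1,\dots,|I|$ there is a vector account. At the probes $k\in I$, it uses $Tp=\lambda G_k^{-1}p/(30i\sqrt j)$.

At all other probes these maps are zero. Each is known before the probe and has norm at most $1/(30i)$. Epoch $i\ge1$ has $2i2^i\le2^{2i+1}$ accounts, and we give each of them the weight $\pi=2^{-3i-1}$. The weights sum to at most 1, and $\ln(2/\pi)\le4i$.

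By (6), we have $q\le2i$ for each scalar account and for the vector account with $j=j_I:=\max(1,\lceil D_I\rceil)$. Lemma 2 bounds these accounts by $6i$. Hence

$$|\theta_s|\le\frac1{5i},\qquad\|z\|\le180\,i^2\sqrt{j_I}.$$

Since $\ell+\frac32\le\frac52i$, the numbers $b_s=(\ell+\frac32)(1-\theta_s)$ lie in $[\ell+1,\ell+2]$. We round them by Lemma 1. By (5), this gives integers with

$$n_s^I\in\{\ell+1,\ell+2\},\qquad\Big\|\sum_{s\in I}n_s^Ip_s\Big\|\le451\,i^3\sqrt{j_I}.\tag{7}$$

They can be computed as soon as the last probe of $I$ has been answered. For a block of level 0 we set $n_s^I=1$.

**iv) Merging.** After probe $k$, we go through the blocks of positive level that end at $k$, in order of increasing level. We *merge* the two halves of each such block $I$ as follows. If $s$ lies in the half $J$, then by induction $p_s$ has so far been used $n_s^J$ times. We replay it $n_s^I-n_s^J$ times. By (7), this number is 0, 1 or 2. Replays do not affect the accounts.

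It remains to order the replays of one merge. Pad their list with zero vectors to length $2^{\ell+1}$, and divide it into pairs $(v,v')$. The half-differences lie in the unit ball and satisfy

$$\sum_{\text{pairs}}\frac{(v-v')(v-v')^T}4\preceq\frac12\sum_{\text{list}}vv^T\preceq\sum_{s\in I}p_sp_s^T.$$

Lemma 1, with all $b_s=\frac12$, gives signs with $\|\sum\pm(v-v')/2\|\le\sqrt{D_I}$. These signs split the list into two equally long parts. The sum of each part is within $\sqrt{D_I}$ of half the total.

We place one part before the other and order each recursively. Each of the $\ell+1$ levels of recursion adds at most $\sqrt{D_I}$ to the deviation. So during the merge, $u$ stays within $(\ell+1)\sqrt{D_I}$ of the segment joining its values before and after the merge.

Now suppose that the latest probe at time $t$ belongs to epoch $i\ge1$, so that $i\le\log t$. Before and after each merge, $u$ is a sum of at most $2i+1$ block sums. These are the $i$ earlier epochs, at most $i$ earlier blocks of distinct levels in the current epoch, and the block containing the latest probe. All of these blocks have $j_I\le d_t$. Therefore

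$$\|u_t\|\le\big((2i+1)\,451\,i^3+i+1\big)\sqrt{d_t}\le1400\,i^4\sqrt{d_t}.$$

In epoch 0 we have $t=1$ and $\|u_1\|\le1$. This proves Theorem 1. ∎

In $\mathbb R^d$, the first $t$ steps take a number of operations polynomial in $d$ and $t$, if elementary functions and symmetric eigenvalue problems are evaluated exactly.

*The factor $\sqrt d$ is necessary.* Let $S$ consist of the points $e_j-\mathbf 1/(d+1)$, which span a $d$-dimensional subspace of $\mathbb R^{d+1}$. Let $r=\lceil d/2\rceil$ and $t\equiv r\pmod{d+1}$. Every coordinate of a sum of $t$ such points has absolute value at least $r/(d+1)$. After scaling the points to unit length, every sequence therefore has

$$\|u_t\|_2\ge\frac{\sqrt d}2\quad\text{(Euclidean scaling)},\qquad\|u_t\|_1\ge\frac d4\quad\text{($\ell_1$ scaling)}\tag{8}$$

for infinitely many $t$.

*Consistent answers are necessary as well.* Suppose that a repeated direction could be answered anew, subject only to (3). Already in the plane, an adversary could always return a unit vector orthogonal to $u_{t-1}$ and force $\|u_t\|=\sqrt t$.

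*Kernel herding.* Let $\varphi$ be the feature map of the Gaussian kernel $e^{-\|\xi-\xi'\|^2/2}$ on $[0,1]^m$. Let $\bar\varphi$ be its mean under any probability measure on the cube. Let $\chi(w)=(\varphi(\xi)-\bar\varphi)/2$, where $\xi$ is a fixed minimizer of $\langle w,\varphi(\xi)\rangle$. This is a response map.

For any subspace $U$, we have $D\le\dim U+\sum_s\operatorname{dist}(v_s,U)^2$. Let $U$ be spanned by $\bar\varphi$ and the Taylor features of degree less than $n$. Then $\dim U\le n^m+1$, and each squared distance is at most $m^n/n!$. Taking $n$ of order $\log t$ gives $d_t=\mathcal O_m(\log^mt)$. Steered herding thus approximates $\bar\varphi$ with error $\mathcal O_m(t^{-1}\log^{4+m/2}t)$ at all times, with no interior-point condition. Kernel thinning [12] reaches comparable rates by discarding most of a larger sample. Here every oracle answer is kept.

## III. A New Query Point

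**Theorem 2:** There is a deterministic rule that chooses $y_t$ in (1) from the earlier answers, such that for every compact $S\subset\mathbb R^d$ with $R>0$, every fixed tie-breaking and all $t\ge1$,

$$\frac{\|c_t-c\|}R\le C\,\frac{\sqrt d\,\log^5(2t)}t.$$

Here $C$ is an absolute constant. For the regular simplex, every rule has relative error at least $\sqrt d/(2t)$ for infinitely many $t$.

The lower bound is (8). For the upper bound, (2) provides a response map, but we cannot query it without knowing $c$. We first turn Theorem 1 into a regret bound, using the conic lifting of [1]. We then apply that bound on a sequence of shrinking balls. Write

$$B(t)=1400\sqrt{d+1}\,\log^4(2t).$$

**Lemma 3:** Let $Y\subset\mathbb R^d$ be a closed ball of radius $r$. Let $g:Y\to\mathbb R^d$ be an unknown map with $\|g\|\le\Gamma$, where $\Gamma$ is known. Observing only $g(y_1),g(y_2),\dots$, one can choose $y_1,y_2,\ldots\in Y$ so that

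$$\sum_{s\le t}\langle g(y_s),y_s-y\rangle\le2\Gamma rB(t)\qquad\text{for all }t\ge1\text{ and }y\in Y.\tag{9}$$

No continuity or monotonicity of $g$ is assumed.

*Proof.* After translating and scaling, $Y$ is the unit ball and $\Gamma=1$. Let $\mathcal C=\{\beta(y,1):\beta\ge0,\ y\in Y\}$. Given $w\in\mathbb R^{d+1}$, let $w_+$ be its projection onto $\mathcal C$, and put $n=w_+-w$. Then $n\perp w_+$, and $\langle n,v\rangle\ge0$ for all $v\in\mathcal C$.

Write $w_+=\beta(y_w,1)$, with $y_w=0$ if $\beta=0$, and set

$$b=\tfrac1{\sqrt2}\big(-g(y_w),\ \langle g(y_w),y_w\rangle\big).$$

Then $\|b\|\le1$ and $b\perp w_+$. If $\langle n,b\rangle\ge0$, put $\chi(w)=b$. Otherwise put $\chi(w)=b-\langle n,b\rangle n/\|n\|^2$. In both cases $\|\chi(w)\|\le1$ and $\langle w,\chi(w)\rangle=-\langle n,\chi(w)\rangle\le0$. Moreover, $\langle v,b\rangle\le\langle v,\chi(w)\rangle$ for all $v\in\mathcal C$.

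So $\chi$ is a response map, and one value of $\chi$ costs one value of $g$. Run the rule of Theorem 1 and put $y_s=y_{w_s}$. With $v=(y,1)$, the left side of (9) is at most $\sqrt2\langle v,u_t\rangle\le2B(t)$. ∎

*Proof of Theorem 2.* Start with $y_1=0$ and $y_2=x_1$. The distance $\|x_2-x_1\|$ lies between $R$ and $2R$, and we take it as the unit of length. Put $g(y)=y-F(y)$. By (2),

$$\langle g(y),y-c\rangle\ge\|y-c\|^2.\tag{10}$$

We continue in phases $j=0,1,\dots$, with $\rho=2^{-j}$. Phase $j$ starts from a point $z_j$ with $\|z_j-c\|\le\rho$, where $z_0=x_1$. It runs the rule of Lemma 3 afresh on the ball $Y$ of radius $2\rho$ around $z_j$. On this ball, $\|y-c\|\le3\rho$ and $\|g(y)\|\le4$. The phase lasts $m_j$ steps, where $m_j$ is the least $m$ with $m\rho\ge64B(m)$.

Number the steps within the phase by $s$, and let $m\le m_j$. We apply (9) with $y=c$, and with $y=c-\rho e$ for all unit vectors $e$. Together with (10), this gives

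$$\sum_{s\le m}\|y_s-c\|^2\le16\rho B(m),\qquad\Big\|\sum_{s\le m}g(y_s)\Big\|\le16B(m).$$

Let $z_{j+1}$ be the mean of the $m_j$ query points. The first inequality gives $\|z_{j+1}-c\|^2\le\rho^2/4$, as the next phase requires.

The minimality of $m_j$ implies $m\rho\le65B(m)$ for $m\le m_j$. Since $x_s-c=(y_s-c)-g(y_s)$, the second inequality gives

$$\Big\|\sum_{s\le m}(x_s-c)\Big\|\le3m\rho+16B(m)\le211B(m).$$

As $m_j\ge2^j$, at most $\log(2t)$ phases have begun by time $t$. Hence $t\|c_t-c\|\le2+211B(t)\log(2t)$, measured in a unit of length that is at most $2R$. ∎

## IV. A Bound for All Times

We return to a known target. Let $\|\cdot\|$ now be any norm on $\mathbb R^d$, and read (3) in this norm.

**Theorem 3:** For every norm on $\mathbb R^d$ there is a deterministic steering rule such that, for every response map and all $t\ge1$,

$$\|u_t\|\le40\,d\ln(100d).$$

By (8), this is optimal over all norms up to a factor $\mathcal O(\log d)$. For the greedy rule, no bound in terms of $d$ exists when $d\ge3$ [8]. We make no claim about the running time of the rule in Theorem 3.

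Let $Q$ be the unit ball of the dual norm. After probe $k$, put

$$K=\{v\in Q:\langle v,p_s\rangle\ge0\text{ for all }s\le k\},\qquad\kappa_k=\max_{v\in K}\langle v,p_k\rangle\in[0,1].$$

We show that replays cancel $p_k$ up to an error $\kappa_k$, and then choose probes for which $\sum_k\kappa_k$ is small.

The second part uses volumes of thickened sets, a tool from contextual search [17]. Gollapudi et al. [13] used it to obtain a horizon-free regret of $\exp(\mathcal O(d\log d))$ in a closely related cutting-plane game. To our recollection, polynomial bounds for that game have since been announced. We claim no priority for the regret bound that our probes imply there.

**i) The replays.** By the minimax theorem,

$$\kappa_k=\min\{\|p_k+y\|:y\in\operatorname{cone}(p_1,\dots,p_k)\}.$$

Let $y_k$ attain this minimum. We maintain a remainder $b$, initially zero. After probe $k$, we use Carathéodory's theorem to write $b+y_k$ as a nonnegative combination of at most $d$ of the $p_s$. We replay the integer parts of the coefficients. The fractional parts form the new $b$. At the end of the round,

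$$u+b=\sum_{s\le k}(p_s+y_s),\qquad\|b\|\le d.$$

The Steinitz lemma [14] states that vectors of norm at most 1 with sum zero can be ordered so that all partial sums have norm at most $d$. We apply it to the replays of the round minus their mean, which have norm at most 2. Then $u$ stays within $2d$ of the segment joining its values before and after these replays. Consequently,

$$\|u_t\|\le\sum_k\kappa_k+3d+1\quad\text{for all }t.\tag{11}$$

**ii) The probes.** Let $q=(100d)^3$ and $\sigma_j=2q^{-3^j}$. Each level $j\ge0$ stores a point $m_j$ and a convex body $E_j^0$. From the current $K$ we define

$$K_0=K,\qquad K_{j+1}=K_j\cap(m_j+2\sigma_jQ),\qquad E_j=K_j+\sigma_jQ.$$

To *reset* level $j$ means to store the current $E_j$ as $E_j^0$ and its centroid as $m_j$. Initially $K=Q$, and we reset all levels in increasing order.

After each probe we update $K$. Let $J$ be the least $j$ with $\operatorname{vol}E_j\le0.9\operatorname{vol}E_j^0$, or $J=\infty$ if there is none. We reset the levels $j\ge J$ in increasing order. Between two resets of level $j$, the set $E_j$ can only shrink.

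By Grünbaum's theorem [15], a half-space whose boundary passes through the centroid of a convex body contains at most $1-1/e$ of its volume. So $\operatorname{vol}E_j>0.9\operatorname{vol}E_j^0$ implies $m_j\in E_j$. In that case some $v_j\in K_j$ lies in $m_j+\sigma_jQ$. Since $K_j\subset Q$, it follows that

$$K_{j+1}\supset\Big(1-\frac{\sigma_j}2\Big)v_j+\frac{\sigma_j}2K_j.\tag{12}$$

As $0\in K_0$, induction shows that all resets are well defined. It also shows that before each probe, the $K_j$ are nested nonempty compact sets. We probe at their common point $w$.

Let $p$ be the answer, and suppose $p\ne0$, since otherwise $\kappa=0$. Fix $j<J$ and consider the updated sets. Since $w\in m_j+2\sigma_jQ$, condition (3) gives $\langle m_j,p\rangle\le2\sigma_j$. Hence

$$\langle v-m_j,p\rangle\ge-3\sigma_j\quad\text{for all }v\in E_j.$$

Let $h>0$ be the maximum of $\langle v-m_j,p\rangle$ over $E_j^0$. Contract $E_j$ by the factor $h/(h+3\sigma_j)$ towards a maximizer. The image lies in the part of $E_j^0$ where $\langle v-m_j,p\rangle\ge0$. Grünbaum's theorem gives

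$$0.9<(1-1/e)(1+3\sigma_j/h)^d,$$

which forces $h<9d\sigma_j$. Thus $\max_{v\in K_j}\langle v,p\rangle\le11d\sigma_j$.

Inclusion (12) holds at all levels $i<j$, and $\langle v_i,p\rangle\ge0$. So the maximum over $K_i$ is at most $2/\sigma_i$ times the maximum over $K_{i+1}$. With $n_j=(3^j+1)/2$, we obtain

$$\kappa\le11d\,\sigma_j\prod_{i<j}\frac2{\sigma_i}=22d\,q^{-n_j}\qquad\text{for every }j<J.\tag{13}$$

In particular, $\kappa=0$ if $J=\infty$.

It remains to count. Let $N_j$ be the total number of probes with $J\le j$. The volume of $E_j^0$ always lies between $\sigma_j^d\operatorname{vol}Q$ and $2^d\operatorname{vol}Q$. Each probe with $J=j$ multiplies it by at most $0.9$. So while no level $i<j$ is reset, there are at most $10d\,3^j\ln q$ such probes. It follows that $N_0\le10d\ln q$ and

$$N_{j+1}\le\prod_{i=0}^{j+1}\big(1+10d\,3^i\ln q\big)\le(11d\ln q)^{j+2}\,3^{(j+1)(j+2)/2}\le(33d\ln q)^{2n_j}.$$

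Our choice of $q$ gives $(33d\ln q)^2\le q/2$. By (13),

$$\sum_k\kappa_k\le N_0+22d\sum_{j\ge0}N_{j+1}\,q^{-n_j}\le30d\ln(100d)+22d.$$

Together with (11), this proves Theorem 3. ∎

## V. Discussion

The conjecture of [18] fails because of where the original iteration takes its furthest point. Equal-weight averaging itself permits the rate $\sqrt d/t$ on every point set, up to logarithmic factors, and no choice of query points does better in the worst case.

For a known target, having to discover the vectors costs only logarithmic factors compared with the Steinitz problem. Theorem 1 improves the cutting-plane bound $d\log t$ by almost a factor $\sqrt d$ when $t$ is polynomial in $d$. Theorem 3 improves it at all superpolynomial horizons.

Our rules store all probe answers and are less simple than the original iteration, and their constants are large. If answers may be discarded and only $c$ is wanted, cutting-plane methods converge faster than any equal-weight average can. The results matter where every answer counts, as it does for the samples emitted by herding.

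Two questions remain open. We have not obtained a single steering rule with $\|u_t\|_2=\mathcal O(\sqrt d)$ for all $t$. Nor have we removed the logarithms in $t$ from Theorem 2, where the center is unknown.
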